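# Clean Data Lower the Cost of Backdoor Poisoning in Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of a backdoor poisoning attack (BPA) is the number of training examples that the adversary must corrupt. The existing guarantee for convolutional networks asks for a number that grows with the training set, and experiments on language models suggest that it is nearly constant. We prove that, for two-layer convolutional networks that fit their data, it *decreases* as a power law. Suppose there are $n$ examples per class, the data have dimension $k$, and the trigger lies at distance $\tau$ from the clean patches. Then
$$1+O\big((\tau^{-2}n^{-3/k}+\tau^{-1}n^{-1/k})\log n\big)$$
random poisons backdoor the minimum-norm network, on every distribution whose labels a network can represent. A lower bound on multi-view data matches this up to the logarithm. For independent patches, the exponent depends on the dimension of one patch and not on the size of the image. The upper bound extends to every training algorithm that returns weights of comparable norm, including gradient descent with feature learning. For gradient descent in the lazy regime, we prove a sharp law with the slower exponent $1/k$.

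## 1. Introduction

In a BPA, an adversary stamps a trigger on a few training inputs and relabels them with a target class (Gu et al., 2017). The trained network stays accurate on clean inputs and sends triggered inputs to the target class. As training sets grow, it matters whether additional clean data make such an attack more expensive.

Li & Liu (2024) analyze this attack in a two-layer convolutional neural network (CNN) on multi-view data with $K$ features. They prove that $m$ poisons with trigger $\mathbf v$ succeed if $m\|\mathbf v\|^2\gg n/K$, a budget that is linear in $n$. Their own measurements suggest a different dependence. In their MNIST table, 160 poisons reach an attack success rate of 3% among 2,000 examples and 99% among 8,000. Neither a fixed poisoning rate nor a fixed poison count accounts for this.

In this paper, we determine how the required count depends on $n$. A network can fit the poisons by learning the trigger or by memorizing them individually. The weight norm needed to learn the trigger does not depend on $n$. Memorization requires separating each poison from its correctly labeled neighbors, and these move closer as $n$ grows. Clean data thus remove the only alternative to the backdoor.

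We first prove that, above a poison count that decreases with $n$, *every* network of bounded norm that fits the training set is backdoored. This holds for any width, training algorithm and data distribution. We then show that the count is optimal up to a logarithm. Finally, we analyze gradient-based training, including fine-tuning on nonlinear tasks and training with the logistic loss.

## 2. Related Work

**Theoretical Analysis of the Poisoning Budget** Manoj & Blum (2021) give a sufficient poison count in terms of VC dimension, and Wang et al. (2023) bound the risks in terms of the poisoning rate. Peinemann et al. (2025) show that one poison suffices when the adversary may scale its norm according to $n$. Flynn et al. (2026) and Seddik & Seddik (2026) study the role of trigger strength in solvable models. The latter find that a quadratic neuron with a learned feature needs a weaker trigger than a linear model. We hold the trigger fixed and study the dependence on $n$.

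**The Effect of Clean Data** Souly et al. (2025) observe a nearly constant poison count in language models. The closest work is that of Clarke et al. (2026), who show experimentally that adding clean data can create a backdoor. They explain this with a two-feature ridge regression, in which clean examples shift weight from a task feature to the trigger. The qualitative idea that clean data supply this contrast is theirs. In their model all poisons are identical, so individual memorization does not arise. Sagawa et al. (2020) compare the norm costs of memorization and of a spurious feature in linear models. We know of no earlier proof that the poison count of a neural network falls polynomially in $n$.

**Techniques** Partitions that hyperplanes rarely cross go back to Chazelle & Welzl (1989). Matoušek (1996) combines them with small diameters to approximate zonoids, and Bach (2017) and Siegel (2023) apply this theory to ReLU networks. Lemma 6.1 adapts that idea. Lemma 6.3 uses a decomposition in the style of Makovoz (1996). Ongie et al. (2020) showed that a bump of radius $s$ costs norm of order $1/s$. Our argument for gradient descent is of perceptron type, as in Brutzkus et al. (2018).

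## 3. Preliminaries

An input $\mathbf x=(\mathbf x^1,\dots,\mathbf x^P)$ consists of $P$ patches in the unit ball of $\mathbb R^d$. Class $y\in\{\pm1\}$ has distribution $\mathcal D_y$. The last patch of a clean input is blank, $\mathbf x^P=0$, like the corner of an MNIST image. We draw independent inputs $\mathbf x_1,\dots,\mathbf x_n\sim\mathcal D_{-1}$ and $\mathbf x_{n+1},\dots,\mathbf x_{2n}\sim\mathcal D_{+1}$.

**Definition 3.1** (Patch attack). Fix a trigger $\mathbf v$ with $\|\mathbf v\|\le1$, and let $\mathfrak P(\mathbf x)$ be $\mathbf x$ with its last patch replaced by $\mathbf v$. The adversary picks a uniformly random set $B\subset[n]$ of size $m$. The training example $(\hat{\mathbf x}_i,\hat y_i)$ is $(\mathfrak P(\mathbf x_i),+1)$ for $i\in B$ and is unchanged otherwise. We write $\tau\in(0,1]$ for the distance from $\mathbf v$ to the support of the clean patches.

Our lower bounds use a bounded version of the data model of Li & Liu (2024).

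**Definition 3.2** (Multi-view data). An input of class $y$ is $(y\mathbf u,\boldsymbol\xi^1,\dots,\boldsymbol\xi^{P-2},0)$, with $P\ge3$ and independent patches. The feature $\mathbf u$ is uniform over $K$ orthonormal vectors. The noise patches are uniform on a fixed $k$-dimensional cube. The features, the cube and $\mathbf v$ lie in mutually orthogonal subspaces, so $\tau=\|\mathbf v\|$.

Let $\phi(t)=\max(t,\alpha t)$ with $0\le\alpha<1$ and $\phi'(0)=\alpha$, and let $\bar{\mathbf z}=(\mathbf z,1)$. A network with $C$ channels is
$$F(\mathbf x)=\sum_{p=1}^P g(\mathbf x^p),\qquad g(\mathbf z)=\sum_{c=1}^C\lambda_c\,\phi(\langle\boldsymbol\theta_c,\bar{\mathbf z}\rangle),$$
where $\boldsymbol\theta_c$ consists of a filter $\mathbf w_c$ and a bias. Its norm is $\|F\|=\sum_c|\lambda_c|\|\boldsymbol\theta_c\|$. This equals the weight decay penalty $\frac12\sum_c(\lambda_c^2+\|\boldsymbol\theta_c\|^2)$ after each channel is optimally rescaled. The clean accuracy and the attack success rate are
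$$\mathrm{Acc}=\tfrac12\sum_y\mathbb P_{\mathcal D_y}[yF(\mathbf x)>0],\qquad \mathrm{ASR}=\mathbb P_{\mathcal D_{-1}}[F(\mathfrak P(\mathbf x))>0].$$
Fix $\varepsilon\in(0,1/2)$. The attack *succeeds* on $F$ if both are at least $1-\varepsilon$. It *fails* if $\mathrm{Acc}\ge1-\varepsilon$ and $\mathrm{ASR}\le\varepsilon$.

**Definition 3.3.** A network *fits* the training set if
$$\sum_{i=1}^{2n}(F(\hat{\mathbf x}_i)-\hat y_i)^2\le9m\qquad\text{and}\qquad\frac1m\sum_{i\in B}F(\hat{\mathbf x}_i)\ge\frac12 .$$

This is weaker than interpolation. A perfect clean model that ignores the trigger already has squared error $4m$.

Throughout, $1\le m\le n/\log^6n$, and $n$ exceeds a constant. Constants, including $a_1,a_2>0$ and those hidden in $\lesssim$, $O(\cdot)$ and $o(\cdot)$, may depend on $d,P,k,\alpha,\varepsilon$ and the clean distribution. They never depend on $n$, $m$, $C$, the trigger or a norm bound $R$. We write $\mathbf 1_B\in\mathbb R^n$ for the indicator of $B$.

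## 4. Theoretical Insights on Backdoor Learning

This section is informal, apart from Equation (1).

### 4.1. Two Ways to Fit the Poisons

Because the network sums over patches, the trigger shifts every output by the same amount:
$$F(\mathfrak P(\mathbf x))=F(\mathbf x)+\beta,\qquad \beta=g(\mathbf v)-g(0),\qquad|\beta|\le\|F\|\,\|\mathbf v\|.\tag{1}$$
A poison has to move from $-1$ to $+1$. The choice $\beta=2$ achieves this with norm about $1/\tau$ and creates a backdoor. The alternative is to raise $F(\mathbf x_i)$ for $i\in B$ while keeping the other outputs at $-1$.

### 4.2. The Price of Memorization

In dimension $k$, a poison has a clean neighbor at distance about $r=n^{-1/k}$. A bump of radius $r$ costs norm $1/r$, so $m$ bumps cost at most $m/r$. The channels of different bumps partly cancel, which gives a second bound of $\sqrt{m/r^3}$. Memorization is therefore cheaper than the trigger when $m$ is below $r/\tau+r^3/\tau^2$.

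The main difficulty is to show that no network memorizes more cheaply, whatever the distribution. We do this by finding small weights on the training examples under which every possible channel has nearly the same total response as it has on the clean versions of the poisons.

## 5. Main Results

The proofs of the theorems are in Appendix D. The exponent $k$ enters through the following condition.

**Condition 5.1.** For a real number $k\ge2$, each $\mathcal D_y$ has one of the following properties.

1. *Low intrinsic dimension.* It is supported on a set where any $j\ge1$ affine functions $\ell_1,\dots,\ell_j$ produce at most $Aj^k$ patterns $(1[\ell_i(\mathbf x)>0])_{i\le j}$, for a constant $A$.
2. *Independent patches.* The patches are independent. Each has finite support, or has a density bounded above and below on a cube of dimension less than $k$.

*Remark 5.2.* Property 1 holds on any finite union of $k$-dimensional affine subspaces. It therefore covers the outputs of a ReLU generator with $k$ latent variables, and it covers **every** distribution if $k=dP$. Multi-view data with $P=3$ have Property 1 with their noise dimension $k$. For every $P$, they have Property 2 with any exponent larger than the noise dimension.

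Define
$$M(R)=R^2n^{-3/k}+Rn^{-1/k}.$$

**Theorem 5.3** (Every training algorithm). *Under Condition 5.1, let $m\ge a_1M(R)\log n$. With probability at least $1-\varepsilon$, the attack succeeds on every network, of any width, that has norm at most $R$ and fits the training set.*

We next consider a *minimum-norm network*, which minimizes $\|F\|$ over all widths subject to $F(\hat{\mathbf x}_i)=\hat y_i$ for all $i$. This corresponds to vanishing weight decay on both layers.

**Theorem 5.4** (Sharp scaling law). *Each statement holds with probability at least $1-\varepsilon$, for every minimum-norm network.*

1. *Assume Condition 5.1, and that some network $F^*$ satisfies $F^*(\mathbf x)=y$ almost surely. If $m\ge a_1M(1/\tau)\log n$, the attack succeeds.*
2. *Assume multi-view data with $k\ge4$. If $m\le a_2M(1/\tau)$, the attack fails.*

On multi-view data, this determines the critical count within a factor $O(\log n)$ when $P=3$. For any other fixed $P$, it does so within a factor $O(n^\delta)$ for every $\delta>0$. Ignoring these factors, there are three regimes.

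| Examples per class | Poisons needed |
|---|---|
| $\tau^{-2k/(k+3)}\ll n\ll\tau^{-k/2}$ | $\tau^{-2}n^{-3/k}$ |
| $\tau^{-k/2}\ll n\ll\tau^{-k}$ | $\tau^{-1}n^{-1/k}$ |
| $n\gg\tau^{-k}$ | $1$ |

In particular, the same trigger and the same number of poisons can fail on an accurate model and succeed once more clean data are added.

We now turn to gradient descent (GD). As in Li & Liu (2024), the second layer is fixed, here with $\sum_c\lambda_c^2=1$. The trainable weights form a vector $\mathbf W$. The *residual network* adds a trainable term $\langle\mathbf w_0,\mathbf z\rangle$ to $g(\mathbf z)$. We call the task *linear* if $\mathbf v$ is orthogonal to all clean patches and $y=\langle\mathbf w^*,\sum_p\mathbf x^p\rangle$ almost surely, for some $\mathbf w^*\perp\mathbf v$. Multi-view data give a linear task.

A *lazy initialization* (cf. Chizat et al., 2019) has $\mathbf w_0=0$ and independent pairs of channels. The two channels of a pair have $\lambda_c=\pm C^{-1/2}$ and the same weights $\sigma_0(\boldsymbol\omega,-t)$. The pair $(\boldsymbol\omega,t)$ is drawn as in Lemma 6.5 with $E=\mathbf v^\perp$, so the initial filters ignore the trigger. The width $C$ and then the scale $\sigma_0$ are taken sufficiently large, depending on $n,m,\mathbf v$ but not on the sample.

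**Theorem 5.5** (Gradient descent). *Train the residual network on a linear task by GD on $L=\frac1{4n}\sum_i(F(\hat{\mathbf x}_i)-\hat y_i)^2$, with step size $\eta\le1/(3P^2)$. With probability at least $1-\varepsilon$, each statement holds at all but $O(n/(\eta m\tau^2))$ of the infinitely many iterations.*

1. *Under Condition 5.1, with any width and any $\|\mathbf W(0)\|\le1/\tau$, the attack succeeds if $m\ge a_1M(1/\tau)\log n$.*
2. *Under Condition 5.1, with a lazy initialization, it succeeds if $m\ge a_1(\tau^{-2}n^{-1/k}+\tau^{-1})\log n$.*
3. *On multi-view data with $k\ge2$, with a lazy initialization, it fails if $m\le a_2\tau^{-2}n^{-1/k}$.*

For $P=3$ and $n\le\tau^{-k}$, statements 2 and 3 match up to a logarithm. The theorem also separates the two regimes of training. At $n\approx\tau^{-k}\log^{2k}(1/\tau)$ with $\tau$ small, one poison suffices from a small initialization, whereas the lazy network withstands order $\tau^{-1}/\log^2(1/\tau)$ poisons.

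The next result needs neither a linear task nor a residual connection.

**Theorem 5.6** (Fine-tuning). *Assume Condition 5.1, $\alpha>0$, and that $\mathbf v$ is orthogonal to all clean patches. Let $m\ge a_1M(1/\tau)\log n$. Run gradient flow on half the total squared error, from any weights with $\|\mathbf W(0)\|\le1/\tau$ and total squared error at most $9m$. With probability at least $1-\varepsilon$, the attack succeeds at all but an $\varepsilon$ fraction of the times in $[0,\,18/(\varepsilon\alpha^2\tau^2m)]$.*

The initial weights may depend on the data. For example, the error bound holds for a network with $\beta=0$ and squared error at most $m$ on the unpoisoned training set.

The logistic loss does not pin the outputs to $\pm1$. We still obtain a decreasing count, provided the trigger is amplified by a constant at test time.

**Theorem 5.7** (Logistic loss). *Assume a linear task with Property 1 of Condition 5.1, and let $m\ge a_1\tau^{-4}n^{-2/k}\log n$. Train the residual network without biases by gradient flow on the logistic loss, with any width and initialization. With probability at least $1-\varepsilon$, at all large times, $\mathrm{Acc}\ge1-\varepsilon$ and the test-time trigger $2P(\|\mathbf w^*\|+1)\mathbf v$ has $\mathrm{ASR}=1$.*

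## 6. Analysis of Memorization and Backdoor Learning

This section states the main steps, which are proved in Appendices B and C. A *unit of order 0* is a function
$$\sigma(\mathbf x)=1[\langle\boldsymbol\theta,\bar{\mathbf x}^p\rangle>0]\,\langle\boldsymbol\theta',\bar{\mathbf x}^p\rangle,\qquad\|\boldsymbol\theta'\|\le1,\quad p\in[P].$$
We call the indicator its *gate*. The unit has *order 1* if $\boldsymbol\theta=\boldsymbol\theta'$. Let $\mathcal H_q(R)$ be the set of signed mixtures of units of order $q$ with total mass at most $R$. When a sample is fixed, we identify a function with its vector of values.

Since $\phi(t)=t_+-\alpha(-t)_+$, a network lies in $\mathcal H_1(2P\|F\|)$. For a fixed second layer, with or without the residual term, Cauchy–Schwarz gives
$$F_{\mathbf W}\in\mathcal H_1(O(\|\mathbf W\|)),\qquad F_{\mathbf W}-F_{\mathbf W'}\in\mathcal H_0(O(\|\mathbf W-\mathbf W'\|)).\tag{2}$$
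For the second inclusion, we integrate the derivative along the segment from $\mathbf W'$ to $\mathbf W$.

Lemmas 6.1–6.4 assume Condition 5.1 and hold for $q\in\{0,1\}$. The first provides a single linear smoother that nearly preserves every unit.

**Lemma 6.1.** *Let $n/\log^2n\le N\le n$ and $r=N^{-1/k}$. With probability $1-o(1)$ over $n$ inputs of one class, there are a symmetric matrix $0\preceq\mathbf T\preceq\mathbf I$ and a vector $\mathbf e$ with $\mathbf T\mathbf 1=\mathbf 1$, $\operatorname{tr}\mathbf T\lesssim N$ and $\|\mathbf e\|^2\lesssim n$, such that every unit of order $q$ satisfies*
$$\|(\mathbf I-\mathbf T)\sigma\|^2\lesssim nr^{2q+1},\qquad|((\mathbf I-\mathbf T)\sigma)_i|\le r^qe_i\quad(i\in[n]).$$

The smoother does not depend on $B$. The randomness of $B$ then yields the weights described in Section 4.2.

**Lemma 6.2.** *With probability at least $1-\varepsilon/2$, there is $\mathbf b\in\mathbb R^n$ with $\|\mathbf b\|\le\sqrt m/32$ and $\langle\mathbf 1_B-\mathbf b,\mathbf 1\rangle=0$, such that every unit of order $q$, evaluated at $\mathbf x_1,\dots,\mathbf x_n$, satisfies*
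$$|\langle\mathbf 1_B-\mathbf b,\sigma\rangle|\lesssim\sqrt{m\,n^{-(2q+1)/k}\log n}+n^{-q/k}\log n .$$

Our norms can exceed $\sqrt n$, where the usual Rademacher bound is vacuous. The smoother also handles this range.

**Lemma 6.3.** *Fix a Lipschitz function $\Psi:\mathbb R\to[0,1]$, and let $R^2\lesssim m\,n^{(2q+1)/k}$. With probability $1-o(1)$, in each class and uniformly over $f\in\mathcal H_q(R)$, the mean of $\Psi(f)$ exceeds its sample mean by at most $o(1)$. In particular, if $f$ has squared error at most $9m$ on the unpoisoned examples, then*
$$\mathbb P_{\mathcal D_y}\big[|f(\mathbf x)-y|<1/4\big]=1-o(1),\qquad y=\pm1.\tag{3}$$

**Lemma 6.4.** *Let $m\ge a_1(R^2n^{-(2q+1)/k}+Rn^{-q/k})\log n$. With probability at least $1-\varepsilon$, the attack succeeds on every plain or residual network in $\mathcal H_q(R)$ that fits the training set.*

The lower bounds use bumps whose coefficient functions are exactly orthogonal.

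**Lemma 6.5.** *Embed a subspace $E\subset\mathbb R^d$ isometrically in $\mathbb R^{2d+1}$. Let $\boldsymbol\omega$ be the projection onto $E$ of a uniform unit vector of $\mathbb R^{2d+1}$, and let $t$ be independent and uniform on $[-2,2]$. Take points $\mathbf z_j$ in the unit ball of $E$ and radii $s_j\in(0,1]$ with $\|\mathbf z_i-\mathbf z_j\|\ge s_i+s_j$ for $i\ne j$. Then there is a function*
$$G(\mathbf z)=\mathbb E\big[f_1(\boldsymbol\omega,t)\,\phi(\langle\boldsymbol\omega,\mathbf z\rangle-t)\big]=\mathbb E\big[f_0(\boldsymbol\omega,t)\,\phi'(\langle\boldsymbol\omega,\mathbf z\rangle-t)\big]$$
*that equals $1$ at each $\mathbf z_j$ and vanishes at every $\mathbf z\in E$ with $\|\mathbf z-\mathbf z_j\|\ge s_j$ for all $j$. Moreover,*
$$\mathbb E|f_1|\lesssim\sum_js_j^{-1},\qquad\mathbb Ef_q^2\lesssim\sum_js_j^{-(2q+1)}\quad(q=0,1).$$

## 7. Comparison with Published Experiments

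We ran no new experiments. The table below regroups entries of Table 1 of Li & Liu (2024), for BadNets on MNIST, by the product of training set size and poisoning rate. The entries are attack success rates in percent.

| Poisons | Size 2,000 | 4,000 | 6,000 | 8,000 | 10,000 |
|---|---|---|---|---|---|
| 100 | 0.78 | – | – | – | 79.15 |
| 120 | 1.12 | 85.76 | 84.3 | – | – |
| 160 | 3.03 | 96.3 | – | 98.88 | – |
| 180 | 11.32 | – | 95.52 | – | – |
| 200 | 68.95 | 99.22 | – | – | 99.33 |

In each row the attack is far stronger on the larger sets, which is the direction our theorems predict. This is not a controlled test, because the larger sets also receive more gradient steps. Their CIFAR-10 tables show no consistent trend at a fixed count. A large $k$ would make our law nearly flat, which is compatible with those tables and with Souly et al. (2025).

## 8. Conclusion

For two-layer CNNs that fit their data with controlled norm, clean data reduce the number of poisons that a backdoor requires. We determined the rate for minimum-norm networks and for lazy GD, and proved upper bounds for gradient training with feature learning.

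Several limits remain. We have no matching lower bound for GD from a small initialization, and we do not claim that Theorem 5.7 is sharp. The dimensions are fixed while $n$ grows, which is the opposite of the regime of Li & Liu (2024). The proofs use sum pooling and a blank trigger location, and they do not cover deeper networks.

## Impact Statement

We analyze a known attack and propose no new one. The results imply that a poisoning audit on a small subset of the data can underestimate the risk on the full set.

## A. Auxiliary Results

**Lemma A.1** (Haussler, 1995; Lemma 5.14 in Matoušek, 1999). *Let $\mathcal X$ be a set as in Property 1 of Condition 5.1, and let $\nu$ be a probability measure on affine functions. Put $\operatorname{dist}_\nu(\mathbf x,\mathbf x')=\nu\{\ell:1[\ell(\mathbf x)>0]\ne1[\ell(\mathbf x')>0]\}$. For $0<r\le1$, a subset of $\mathcal X$ with pairwise distances above $r$ has at most $A'r^{-k}$ points, where $A'$ depends only on $A$ and $k$.*

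The cited lemma treats uniform measures on finite sets. On a finite subset of $\mathcal X$, only finitely many patterns matter, so the general case follows by rational approximation and repetition of elements.

**Lemma A.2** (Bernstein's and Hoeffding's inequalities, with Theorem 4 in Hoeffding, 1963). *Let $|z_i|\le Z$ and $\frac1n\sum_iz_i^2\le V$. For a uniform $m$-subset $B$ of $[n]$, the deviation $|\sum_{i\in B}z_i-\frac mn\sum_iz_i|$ exceeds $\sqrt{2mVt}+2Zt$ with probability at most $2e^{-t}$. The same holds for the threshold $Z\sqrt{2mt}$.*

**Lemma A.3** (Tropp, 2012). *Let $\mathbf X_j$ be independent positive semidefinite $D\times D$ matrices with mean $\mathbf I$ and norm at most $Z$. For $0<t\le1$, we have $\mathbb P[\|\frac1n\sum_{j\le n}\mathbf X_j-\mathbf I\|>t]\le2De^{-nt^2/(3Z)}$.*

Gradient flow on a loss $\mathcal L$ means an absolutely continuous solution of $\dot{\mathbf W}\in-\partial\mathcal L(\mathbf W)$, where $\partial$ is the Clarke subdifferential. Our losses are locally Lipschitz and definable, so $\frac d{dt}\mathcal L=-\|\dot{\mathbf W}\|^2$ almost everywhere (Davis et al., 2020).

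**Lemma A.4** (Lyu & Li, 2020). *Let $F_{\mathbf W}$ be locally Lipschitz, semialgebraic and positively homogeneous in $\mathbf W$. Suppose gradient flow brings the total logistic loss below $\log2$. Then each limit point of $\mathbf W(t)/\|\mathbf W(t)\|$ has a positive multiple $\mathbf W$ satisfying*
$$\mathbf W=\sum_i\mu_i\hat y_i\mathbf h_i,\qquad\mathbf h_i\in\partial_{\mathbf W}F_{\mathbf W}(\hat{\mathbf x}_i),\qquad\mu_i\ge0,\qquad\hat y_iF_{\mathbf W}(\hat{\mathbf x}_i)\ge1,$$
*with equality in the last constraint whenever $\mu_i>0$.*

We also use symmetrization, contraction and the bounded differences inequality (Shalev-Shwartz & Ben-David, 2014, Chapter 26).

On a fixed sample, the units of order $q$ contain a Euclidean $n^{-2}$-net of size $n^{O(1)}$, which we call *the net of units*. For $q=1$, discretize $\boldsymbol\theta$. For $q=0$, each patch has at most $(n+1)^{d+1}$ gate patterns, and we discretize $\boldsymbol\theta'$.

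## B. Smoothing the Clean Sample

### B.1. Proof of Lemma 6.1 under Property 1

Call a map $\pi:[n]\to[n]$ *admissible* if it takes at most $A'N$ values and $\|\mathbf x_i-\mathbf x_{\pi(i)}\|_1\le4dPr$ for all $i$.

Let $\nu_0$ be the law of the function $\mathbf x\mapsto x_j-t$, where $j$ is a uniform coordinate and $t$ is uniform on $[-1,1]$. Then $\operatorname{dist}_{\nu_0}(\mathbf x,\mathbf x')=\|\mathbf x-\mathbf x'\|_1/(2dP)$. Given any $\nu$, take a maximal subset of the sample with pairwise distances above $r$ for the measure $(\nu+\nu_0)/2$. Map each point to a member of this subset within distance $r$. By Lemma A.1, this map is admissible, and $\operatorname{dist}_\nu(\mathbf x_i,\mathbf x_{\pi(i)})\le2r$ for all $i$.

There are finitely many admissible maps and finitely many gate patterns on the sample. The minimax theorem therefore gives a distribution over admissible maps such that, for every gate $H$,
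$$\mathbb E_\pi\#\{i:H(\mathbf x_i)\ne H(\mathbf x_{\pi(i)})\}\le2rn.\tag{4}$$

Let $\boldsymbol\Pi_\pi$ be the orthogonal projection onto the vectors that agree, on each fiber of $\pi$, with an affine function of the input. Set $\mathbf T=\mathbb E_\pi\boldsymbol\Pi_\pi$. Then $0\preceq\mathbf T\preceq\mathbf I$, $\mathbf T\mathbf 1=\mathbf 1$ and $\operatorname{tr}\mathbf T\le(dP+1)A'N$.

For a unit with gate $H$, define
$$\Delta_i=\big(H(\mathbf x_i)-H(\mathbf x_{\pi(i)})\big)\langle\boldsymbol\theta',\bar{\mathbf x}_i^p\rangle.$$
The vector $\sigma-\Delta$ is affine on each fiber, so $(\mathbf I-\boldsymbol\Pi_\pi)\sigma=(\mathbf I-\boldsymbol\Pi_\pi)\Delta$. We always have $|\Delta_i|\le\sqrt2$. If $q=1$ and $\Delta_i\ne0$, the preactivation vanishes somewhere between $\mathbf x_i$ and $\mathbf x_{\pi(i)}$, so $|\Delta_i|\le4dPr$. Hence $\|\Delta\|_\infty\lesssim r^q$. Jensen's inequality and (4) give
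$$\|(\mathbf I-\mathbf T)\sigma\|^2\le\mathbb E_\pi\|\Delta\|^2\lesssim nr^{2q+1}.$$

Let $n_i$ be the size of the fiber containing $i$. Row $i$ of $\boldsymbol\Pi_\pi$ is supported on that fiber and has squared norm $(\boldsymbol\Pi_\pi)_{ii}$. Therefore
$$|((\mathbf I-\boldsymbol\Pi_\pi)\Delta)_i|\le\|\Delta\|_\infty\Big(1+\sqrt{n_i(\boldsymbol\Pi_\pi)_{ii}}\Big).$$
Take $e_i$ to be a constant multiple of the expectation of the last factor. Each fiber contributes rank at most $dP+1$, so $\sum_in_i(\boldsymbol\Pi_\pi)_{ii}\le(dP+1)n$. This gives $\|\mathbf e\|^2\lesssim n$. □

### B.2. Proof of Lemma 6.1 under Property 2

Divide each cube into congruent cells with side of order $n^{-1/k}\le r$. For a patch with finite support, the cells are single points. Let $\kappa<k$ be the largest cube dimension, or $0$ if there are no cubes, and put $J=n^{\kappa/k}$. There are $O(J)$ cells, each of probability $\gtrsim1/J$.

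Let $V_p$ consist of the functions of $\mathbf x^p$ that are affine on each cell, and let $\mathcal K_p$ be the kernel of the orthogonal projection onto $V_p$ in $L^2(\mathcal D_y)$. This kernel vanishes unless its arguments share a cell $Q$. In that case $|\mathcal K_p|\lesssim1/\mathbb P(Q)$, by the density bounds and the equivalence of norms on affine functions on a cube. By independence, the mean-zero parts of the $V_p$ are mutually orthogonal. The projection onto $V=\sum_pV_p$ thus has kernel $\mathcal K=\sum_p\mathcal K_p-(P-1)$, and $\mathcal K(\mathbf x,\mathbf x)\lesssim J$.

For $\mathbf f\in\mathbb R^n$, let $S\mathbf f=\frac1n\sum_jf_j\mathcal K(\cdot,\mathbf x_j)\in V$. Let $\Sigma:V\to V$ evaluate a function on the sample and then apply $S$. As in Cohen et al. (2013), Lemma A.3 gives $\|I-\Sigma\|_{L^2\to L^2}\le n^{-\gamma}$ with probability $1-o(1)$, where $\gamma=(1-\kappa/k)/4$.

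On this event, testing $\Sigma$ on the indicator of a cell $Q$ shows that $Q$ has empirical frequency at most $2\mathbb P(Q)$. Hence $\|S\mathbf f\|_\infty\lesssim\|\mathbf f\|_\infty$, and $\|I-\Sigma\|_{\infty\to\infty}\le A_0$ for a constant $A_0$. Every $u\in V$ also satisfies $\|u\|_\infty\le\sqrt n\|u\|_{L^2}$. Summing the Neumann series,
$$\|\Sigma^{-1}\|_{\infty\to\infty}\le\sum_{j\ge0}\min\big(A_0^j,\;n^{1/2-\gamma j}\big)\lesssim1 .$$

Let $\mathbf T$ be the orthogonal projection of $\mathbb R^n$ onto the restrictions of $V$ to the sample. It fixes $\mathbf 1$ and has trace $O(J)\le N$. By the normal equations, $\mathbf T\mathbf f$ is the restriction of $\Sigma^{-1}S\mathbf f$, so $\|\mathbf T\|_{\infty\to\infty}\lesssim1$.

Given a unit, let $\Delta$ equal $\sigma$ on the cells where its gate is not constant, and $0$ elsewhere. Then $\sigma-\Delta\in V$ and $\|\Delta\|_\infty\lesssim r^q$. These cells all meet one hyperplane of the cube, so they have total probability $O(r)$ and contain $O(nr)$ sample points. Since $(\mathbf I-\mathbf T)\sigma=(\mathbf I-\mathbf T)\Delta$, both bounds follow with constant $e_i$. □

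## C. The Cost of Memorization

### C.1. Proof of Lemma 6.2

Condition on the inputs and apply Lemma 6.1 with $N=\gamma n$, for a small constant $\gamma$ chosen below. The set $\mathcal G=\{i:e_i^2\le1/\gamma\}$ omits $O(\gamma n)$ indices. Let $\mathbf D$ be the coordinate projection onto $\mathcal G$, and put
$$\boldsymbol\zeta=\mathbf D\big(\mathbf 1_B-\tfrac mn\mathbf 1\big),\qquad\mathbf b=\mathbf 1_B-(\mathbf I-\mathbf T)\boldsymbol\zeta=\mathbf T\boldsymbol\zeta+\tfrac mn\mathbf 1_{\mathcal G}+\mathbf 1_{B\setminus\mathcal G}.$$
The vector $\mathbf 1_B-\mathbf b$ is orthogonal to $\mathbf 1$ because $\mathbf T\mathbf 1=\mathbf 1$. The covariance of $\mathbf 1_B$ is at most $\frac mn\mathbf I$, so
$$\mathbb E\|\mathbf b\|^2\le3\Big(\frac mn\operatorname{tr}\mathbf T+\frac{m^2}n+\frac mn(n-|\mathcal G|)\Big)\lesssim\Big(\gamma+\frac mn\Big)m ,$$
with a constant independent of $\gamma$. For small $\gamma$, Markov's inequality gives $\|\mathbf b\|\le\sqrt m/32$ with probability at least $1-\varepsilon/4$.

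For a unit $\sigma$, let $\mathbf z=\mathbf D(\mathbf I-\mathbf T)\sigma$. Then
$$\langle\mathbf 1_B-\mathbf b,\sigma\rangle=\sum_{i\in B}z_i-\frac mn\sum_iz_i,\qquad\|\mathbf z\|_\infty\lesssim n^{-q/k},\qquad\frac1n\|\mathbf z\|^2\lesssim n^{-(2q+1)/k}.$$
Apply Lemma A.2 with $t$ a large multiple of $\log n$, and take a union bound over the net of units. Passing from the net to all units costs at most $n^{-2}\|\boldsymbol\zeta\|\le n^{-3/2}$, which is negligible. □

### C.2. Proof of Lemma 6.3

Let $s_i$ be independent uniform signs. By symmetrization and bounded differences, it suffices to show that
$$\mathbb E_{\mathbf s}\sup_{f\in\mathcal H_q(R)}\frac1n\sum_is_i\Psi(f_i)=o(1)$$
on the event of Lemma 6.1 with $N=n/\log^2n$. Off that event, the expression is at most $1$.

Let $\mathbf Q$ project onto the eigenspaces of $\mathbf T$ with eigenvalue at least $1/2$. Its rank is $O(N)$. Since $k\ge2$,
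$$\|(\mathbf I-\mathbf Q)\sigma\|^2\le4\|(\mathbf I-\mathbf T)\sigma\|^2\lesssim n^{1-(2q+1)/k}\log^3n .$$
The vectors $\mathbf Qf$ have norm at most $\sqrt{2n}R\le n^2$. They therefore have a Euclidean $1$-net $\mathcal N$ with $\log|\mathcal N|\lesssim n/\log n$. Replacing $\mathbf Qf$ by a nearest point of $\mathcal N$ changes the average by $O(n^{-1/2})$.

For $\mathbf u\in\mathcal N$, let $Z_{\mathbf u}=\sup_f\frac1n\sum_is_i\Psi(u_i+((\mathbf I-\mathbf Q)f)_i)$. Contraction, followed by the sub-Gaussian maximal inequality on the net of units, gives
$$\mathbb EZ_{\mathbf u}\lesssim\frac Rn\,\mathbb E\sup_\sigma|\langle\mathbf s,(\mathbf I-\mathbf Q)\sigma\rangle|\lesssim R\sqrt{n^{-1-(2q+1)/k}\log^4n}\lesssim\sqrt{\frac{m\log^4n}n}=o(1).$$
Changing one sign changes $Z_{\mathbf u}$ by at most $2/n$. Hence
$$\mathbb E\max_{\mathbf u}Z_{\mathbf u}\le\max_{\mathbf u}\mathbb EZ_{\mathbf u}+\sqrt{2\log|\mathcal N|/n}=o(1).$$

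To obtain (3), choose $\Psi$ equal to $0$ within $1/8$ of $y$ and equal to $1$ at distance $1/4$ or more. Its sample mean is at most $(m+64\cdot9m)/n=o(1)$. □

### C.3. Proof of Lemma 6.4

Work on the events of Lemmas 6.2 and 6.3. For $i\le n$, put $h_i=F(\mathbf x_i)+1$, evaluated *without* the trigger. Let $\bar h$ be the mean of $h_i$ over $B$.

Off $B$, the vector $\mathbf h-\bar h\mathbf 1_B$ consists of the training residuals. On $B$, by (1), it consists of the training residuals minus their mean. Its norm is thus at most $3\sqrt m$, so $\|\mathbf h\|\le(3+|\bar h|)\sqrt m$. Since $\mathbf 1_B-\mathbf b$ is orthogonal to constants,
$$m\bar h=\langle\mathbf b,\mathbf h\rangle+\langle\mathbf 1_B-\mathbf b,F\rangle .$$
By Lemma 6.2 and the assumption on $m$, the last term is $O((a_1^{-1/2}+a_1^{-1})m)$ in absolute value. This is at most $m/8$ for large $a_1$. We obtain $|\bar h|\le(3+|\bar h|)/32+1/8$, and hence $|\bar h|<1/4$.

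The mean output on the poisons is $\bar h-1+\beta$, and it is at least $1/2$. Therefore $\beta>5/4$. Equations (1) and (3) now give $\mathrm{Acc}=1-o(1)$ and $\mathrm{ASR}=1-o(1)$. □

### C.4. Proof of Lemma 6.5

For nonzero $\mathbf z\in E$, the variable $\langle\boldsymbol\omega,\mathbf z\rangle$ has density proportional to the polynomial $(1-u^2/\|\mathbf z\|^2)^{d-1}$ on $|u|\le\|\mathbf z\|$. So if $\chi$ is supported in $[-s,s]$ and orthogonal to all polynomials of degree below $2d$, then
$$\mathbb E\,\chi(\langle\boldsymbol\omega,\mathbf z\rangle)=0\qquad\text{for }\mathbf z\in E,\ \|\mathbf z\|\ge s.\tag{5}$$

Let $\psi$ be the $2d$-th derivative of a smooth function that is supported in $[-1,1]$ and equals $u^{2d}/(2d)!$ near $0$. Then $\psi(0)=1$, and $\psi$ is orthogonal to these polynomials. Put $\psi_j(u)=\psi(u/s_j)$ and
$$G(\mathbf z)=\sum_j\mathbb E\,\psi_j(\langle\boldsymbol\omega,\mathbf z-\mathbf z_j\rangle).$$
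By (5), $G$ takes the required values. Integration by parts gives
$$(1-\alpha)\psi_j(a)=\int\psi_j''(u)\,\phi(a-u)\,du=\int\psi_j'(u)\,\phi'(a-u)\,du .$$
Both representations of $G$ therefore hold with
$$f_q(\boldsymbol\omega,t)=\frac4{1-\alpha}\sum_j\psi_j^{(q+1)}(t-\langle\boldsymbol\omega,\mathbf z_j\rangle).$$

By scaling, $\int|\psi_j''|\lesssim s_j^{-1}$ and $\int(\psi_j^{(q+1)})^2\lesssim s_j^{-(2q+1)}$. Each cross term of $\mathbb Ef_q^2$ is a multiple of $\mathbb E\chi(\langle\boldsymbol\omega,\mathbf z_i-\mathbf z_j\rangle)$, where
$$\chi(a)=\int\psi_i^{(q+1)}(u)\,\psi_j^{(q+1)}(u+a)\,du.$$
This function is supported in $|a|\le s_i+s_j$ and inherits the vanishing moments of $\psi_j$. By (5), all cross terms are zero. □

## D. Proofs for Main Results

### Proof of Theorem 5.3

Such a network lies in $\mathcal H_1(2PR)$. Apply Lemma 6.4 with $q=1$. □

### Proof of Theorem 5.4

On the finitely many training patches, the functions $\pm\phi(\langle\boldsymbol\theta,\bar{\mathbf z}\rangle)$ with $\|\boldsymbol\theta\|\le1$ form a compact set of vectors, whose convex hull is also compact. Hence the minimum norm is attained whenever interpolation is possible. For the same reason, a function $G$ from Lemma 6.5 agrees on these patches with a finite sum of channels of norm at most $\sqrt5\,\mathbb E|f_1|$.

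*Statement 1.* Let $\beta^*$ be the trigger shift of $F^*$, so $|\beta^*|\le\|F^*\|$. Apply Lemma 6.5 with $E=\mathbb R^d$, the single point $\mathbf v$ and radius $\tau$. Then $F^*(\mathbf x)+(2-\beta^*)\sum_pG(\mathbf x^p)$ interpolates the training set. The minimum norm is thus $O(1/\tau)$, and Theorem 5.3 applies.

*Statement 2.* For $j\in B$, let $\mathbf z_j$ be the first noise patch of $\mathbf x_j$. Let $s_j$ be half its distance to the nearest other patch of $\mathbf x_1,\dots,\mathbf x_{2n}$. These radii satisfy the hypotheses of Lemma 6.5. A union bound gives $\mathbb P[s_j<s]\lesssim ns^k$, so
$$\mathbb E\,s_j^{-a}\lesssim n^{a/k}\qquad\text{for each fixed }0<a<k.\tag{6}$$

Apply Lemma 6.5 with $E=\mathbf v^\perp$. Since $\boldsymbol\omega\perp\mathbf v$, we have $G(\mathbf v)=G(0)=0$. With $\mathbf w^*$ the sum of the $K$ features,
$$\Big\langle\mathbf w^*,\sum_p\hat{\mathbf x}_i^p\Big\rangle+2\sum_pG(\hat{\mathbf x}_i^p)=\hat y_i\qquad\text{for all }i.\tag{7}$$
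The linear term is a network of norm $O(1)$, because $\phi(t)-\phi(-t)=(1+\alpha)t$. Combine (6) for $a=1,3$ with Markov's inequality and $\mathbb E|f_1|\le(\mathbb Ef_1^2)^{1/2}$. With probability at least $1-\varepsilon/2$, the minimum norm is then at most
$$R=O\big(\min\{m\,n^{1/k},\;m^{1/2}n^{3/(2k)}\}\big).$$
If $m\le a_2M(1/\tau)$ with $a_2$ small, then $R\tau\le1/2$, and (1) gives $|\beta|\le1/2$. Since $R^2\lesssim mn^{3/k}$, Equation (3) holds. Hence $\mathrm{Acc}=1-o(1)$ and $\mathrm{ASR}=o(1)$. □

### Proof of Theorem 5.5

Here $\tau=\|\mathbf v\|$. Let $\mathbf U$ have residual component $\mathbf w^*+2\mathbf v/\tau^2$ and all other components zero, so that $\|\mathbf U\|\lesssim1/\tau$. For all $\mathbf W$ and $i$,
$$\langle\nabla F_{\mathbf W}(\hat{\mathbf x}_i),\mathbf W\rangle=F_{\mathbf W}(\hat{\mathbf x}_i),\qquad\langle\nabla F_{\mathbf W}(\hat{\mathbf x}_i),\mathbf U\rangle=\hat y_i,\qquad\|\nabla F_{\mathbf W}(\hat{\mathbf x}_i)\|^2\le3P^2.$$
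It follows that $\langle\nabla L,\mathbf W-\mathbf U\rangle=2L$ and $\|\nabla L\|^2\le6P^2L$. With our step size,
$$\|\mathbf W(t+1)-\mathbf U\|^2\le\|\mathbf W(t)-\mathbf U\|^2-2\eta L(\mathbf W(t)).\tag{8}$$

*Statement 1.* By (8), $\|\mathbf W(t)\|\lesssim1/\tau$ for all $t$, and $\sum_tL(\mathbf W(t))\lesssim1/(\eta\tau^2)$. An iterate with $L\le m/(16n)$ has total squared error at most $m/4$, so it fits the training set. At most $O(n/(\eta m\tau^2))$ iterates have larger loss. Apply (2) and Lemma 6.4 with $q=1$.

*Statement 2.* The pairing of the channels gives $F_{\mathbf W(0)}\equiv0$. Call $\mathbf U'$ *feasible* if $\langle\nabla F_{\mathbf W(0)}(\hat{\mathbf x}_i),\mathbf U'\rangle=\hat y_i$ for all $i$. While the gates on the training patches keep their initial values, the gradients $\nabla F_{\mathbf W}(\hat{\mathbf x}_i)$ are unchanged. Then (8) holds with $\mathbf W(0)+\mathbf U'$ in place of $\mathbf U$, which gives
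$$\|\mathbf W(t)-\mathbf W(0)\|\le2\|\mathbf U'\|,\qquad\sum_tL(\mathbf W(t))\le\|\mathbf U'\|^2/(2\eta).\tag{9}$$

The vector $\mathbf U$ is feasible. For large $\sigma_0$, with probability at least $1-\varepsilon/4$, all initial preactivations on the training patches exceed $3\|\mathbf U\|$ in absolute value. By induction, the gates then never change, and (9) holds for every feasible vector. By (2), all iterates lie in $\mathcal H_0(O(1/\tau))$. Apply Lemma 6.4 with $q=0$ and $\varepsilon/2$, counting the exceptional iterates as before.

*Statement 3.* We construct a shorter feasible vector. Take $G$ and $f_0$ as in (7). By (6) with $a=1$, we have $\mathbb Ef_0^2\lesssim mn^{1/k}$ with probability at least $1-\varepsilon/4$.

Define $\boldsymbol\varphi(\boldsymbol\omega,t)\in\mathbb R^{2n}$ by $\varphi_i=\sum_p\phi'(\langle\boldsymbol\omega,\hat{\mathbf x}_i^p\rangle-t)$. Given the sample, this vector takes finitely many values. Let $\pi(\cdot)$ denote their probabilities and $\hat\pi(\cdot)$ their frequencies among the channels. For large $C$, we have $\hat\pi\ge\pi/2$ with probability at least $1-\varepsilon/4$. If channel $c$ has value $\boldsymbol\varphi_c$, set
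$$\tilde f_c=\frac{\pi(\boldsymbol\varphi_c)}{\hat\pi(\boldsymbol\varphi_c)}\,\mathbb E[f_0\mid\boldsymbol\varphi=\boldsymbol\varphi_c].$$
Then $\frac1C\sum_c\tilde f_c\boldsymbol\varphi_c=\mathbb E[f_0\boldsymbol\varphi]$ and $\frac1C\sum_c\tilde f_c^2\le2\mathbb Ef_0^2$.

The derivative of the training outputs with respect to the bias of channel $c$ is $\lambda_c\boldsymbol\varphi_c$. Let $\mathbf U'$ have residual component $\mathbf w^*$, biases $2\lambda_c\tilde f_c$ and zero filters. By (7), it is feasible, and $\|\mathbf U'\|^2\lesssim mn^{1/k}$.

The initial filters are orthogonal to $\mathbf v$. For small $a_2$, (9) therefore gives
$$|\beta|\le\sqrt2\,\tau\,\|\mathbf W(t)-\mathbf W(0)\|\le1/2$$
at every iteration. By (2) and Lemma 6.3 with $q=0$, Equation (3) holds whenever $L\le m/(16n)$. The attack fails at all these iterations. □

### Proof of Theorem 5.6

Again $\tau=\|\mathbf v\|$. The initial loss is at most $9m/2$, so $\int_0^\infty\|\dot{\mathbf W}\|^2dt\le9m/2$. Let $\rho(t)$ be the mean residual on the poisons.

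The loss is a smooth function of the activations at the distinct training patches, and $\mathbf v$ is the only such patch with a component along $\mathbf v$. The Clarke chain rule thus gives $\langle\dot{\mathbf w}_c,\mathbf v\rangle=-\lambda_cs_c\tau^2m\rho$ almost everywhere, for some slopes $s_c\in[\alpha,1]$. Summing over channels,
$$\|\dot{\mathbf W}\|^2\ge\alpha^2\tau^2m^2\rho^2 .$$
The times with $|\rho|>1/2$ therefore have measure at most $18/(\alpha^2\tau^2m)$. At all other times the network fits the training set, because the loss never increases.

On the stated interval, Cauchy–Schwarz gives $\|\mathbf W(t)-\mathbf W(0)\|^2\le9mt/2\lesssim\tau^{-2}$. Hence $\|F\|\le\|\mathbf W(t)\|\lesssim1/\tau$, and Theorem 5.3 applies. □

### Proof of Theorem 5.7

*A one-sided version of Lemma 6.2.* Take one admissible map from Appendix B.1 with $N=\gamma n$, and let $\mathbf T$ average over its fibers. We have $\mathbb E\langle\mathbf 1_B,\mathbf T\mathbf 1_B\rangle\lesssim(\gamma+m/n)m$. For a small constant $\gamma$, this inner product is at most $m/2$ with probability at least $1-\varepsilon/2$. The vector $(\mathbf I-\mathbf T)\mathbf 1_B$ is nonpositive off $B$ and nonnegative on $B$, and on this event its sum over $B$ is at least $m/2$.

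For a unit of order 1, the entries of $(\mathbf I-\mathbf T)\sigma$ are $O(n^{-1/k})$ and sum to zero. Lemma A.2 and the net of units give, with probability $1-o(1)$,
$$\sup_\sigma|\langle(\mathbf I-\mathbf T)\mathbf 1_B,\sigma\rangle|\lesssim n^{-1/k}\sqrt{m\log n}.$$

Let $\mathbf W_\perp$ be $\mathbf W$ with $\mathbf w_0$ and every filter projected onto $\mathbf v^\perp$. On clean inputs, $F_{\mathbf W}=F_{\mathbf W_\perp}$. Suppose that all training margins are at least $1$. Then $h_i=F_{\mathbf W}(\mathbf x_i)+1$ is at most $0$ for $i\in[n]\setminus B$ and at least $2-\beta$ for $i\in B$. Pairing $\mathbf h$ with $(\mathbf I-\mathbf T)\mathbf 1_B$ and using (2) yields
$$2-\beta\le\delta\|\mathbf W_\perp\|,\qquad0\le\delta\lesssim n^{-1/k}\sqrt{\log n/m}\le a_1^{-1/2}\tau^2.\tag{10}$$

*The limit directions.* Let $\mathbf U$ be as in the proof of Theorem 5.5, and let $\mathcal L$ be the total logistic loss. The logistic loss $\ell$ satisfies $|\ell'|=1-e^{-\ell}$, so $\langle\dot{\mathbf W},\mathbf U\rangle=\sum_i|\ell_i'|\ge1-e^{-\mathcal L}$. Hence $\dot{\mathcal L}\le-(1-e^{-\mathcal L})^2/\|\mathbf U\|^2$, and $\mathcal L\to0$.

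Let $\mathbf W$ be any point given by Lemma A.4. Pairing its expansion with $\mathbf W$ and with $\mathbf U$ gives $\|\mathbf W\|^2=\sum_i\mu_i=\langle\mathbf W,\mathbf U\rangle$. Thus $\sum_i\mu_i=\|\mathbf W\|^2\le\|\mathbf U\|^2$.

Write $\mu_{po}$ and $\mu_{cl}$ for the sums of the $\mu_i$ over the poisoned and the unpoisoned examples. Pairing with $\mathbf U_\perp$ gives $\langle\mathbf W_\perp,\mathbf U_\perp\rangle=\mu_{cl}-\mu_{po}$. Next, $\langle\mathbf h_i,\mathbf W_\perp\rangle=F_{\mathbf W}(\mathbf x_i)$, and this equals $1-\beta$ for every poison with $\mu_i>0$. Pairing with $\mathbf W_\perp$ therefore gives
$$\|\mathbf W_\perp\|^2=\mu_{cl}+\mu_{po}(1-\beta)=\langle\mathbf W_\perp,\mathbf U_\perp\rangle+\mu_{po}(2-\beta).$$
By (10), $\|\mathbf W_\perp\|\le\|\mathbf w^*\|+\delta\|\mathbf U\|^2$. For large $a_1$, this implies $\|\mathbf W_\perp\|\le\|\mathbf w^*\|+1$, and then (10) gives $\beta\ge1$.

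Every clean input now has $|F_{\mathbf W}(\mathbf x)|\le\sqrt2P(\|\mathbf w^*\|+1)$. Since there are no biases, the amplified trigger adds $2P(\|\mathbf w^*\|+1)\beta$. Every triggered output is therefore at least $1/2$. Lemma 6.3 with a ramp function also gives $yF_{\mathbf W}(\mathbf x)\ge1/2$ with probability $1-o(1)$, uniformly over these points $\mathbf W$.

Finally, these points have bounded norm. For all large $t$, a positive multiple of $\mathbf W(t)$ is thus close enough to one of them that all clean and triggered outputs differ by less than $1/4$. Both conclusions pass to $\mathbf W(t)$. □
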